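# WHAT IS THE WORST-CASE SCALING LAW OF ONLINE SPIKING CONVERSION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When spiking neurons accumulate their whole input before firing, a converted network is a quantized network, and its mean-squared error falls as $L^{-2}$ in the code capacity $L$. We determine what replaces this law when the neurons fire online. Our setting is the worst case over feed-forward clipped-ReLU networks of fixed depth $D$, width $n$ and spectral norm at most one, with inputs whose accumulated charge jitters by at most half a spike quantum. For integrate-and-fire neurons, the error is, up to constants depending only on $D$,

$$\min_{1\le k\le D}\; n^{(D-k)/(2^k-1)}\,L^{-2^k/(2^k-1)}.$$

This is a broken power law with $D$ segments. At unbounded width its exponent is $2,\frac43,\frac87,\frac{16}{15},\dots$ at depth $1,2,3,4,\dots$, and these exponents remain sharp for perfectly constant inputs. Multi-level neurons obey the same law at long time windows, and we determine their short-window error up to logarithms. At unbounded width, a firing margin $\varepsilon$ yields the same formula with $1/\varepsilon$ in place of $n$, again up to logarithms. Online firing therefore changes the worst-case exponents of both model size and capacity.

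## 1 INTRODUCTION

Scaling laws let one plan a model before building it (Kaplan et al., 2020), and precision laws extend this planning to quantized inference (Kumar et al., 2025; Ouyang et al., 2025). Anonymous (2027) asks whether ANN-to-SNN conversion admits a similar law $E\simeq CN^{\beta}L^{-\alpha}$, in model size $N$ and spike-code capacity $L$. That study distinguishes two ways of running the same weights.

**Accumulate-then-fire (ATF).** A layer waits for its entire input and then rounds it. Only the capacity of the code matters.

**Online charge-and-fire (OCF).** All layers run at once, so neurons fire on partial information. In the experiments of Anonymous (2027), a power law in the time window $T$ appears only when both $T$ and the threshold count $m$ are large.

The accompanying theory treats one neuron. It assumes martingale input fluctuations and a firing margin, and derives an $O(T^{-2})$ bound on the extra error caused by timing, called unevenness. It then compares this bound with a postulated network law. Inside a network, however, the fluctuations are the errors of earlier layers, and the weights decide how they line up in time. The main question therefore remains: *which exponents does an online network obey, and when does it recover the exponent of a quantizer?*

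We answer this question in the worst case, at every fixed depth. The mechanism is simple. An orthogonal matrix can focus the rounding errors of many neurons onto a few, choosing different targets at different times. A neuron with a low firing rate responds quickly to such a pulse and repays the resulting error slowly. Errors made at different times are then present together, and the next layer can focus them again. This process is limited by the width, the firing margin, and the maximal firing rate.

Our contributions, for feed-forward clipped-ReLU networks with spectral norm at most one, are:

- **A joint law in width and capacity** (Theorem 3.1). With input jitter of half a quantum, the bounds match up to constants for binary neurons and for long windows, and up to logarithms otherwise.
- **The price of a small margin** (Theorem 3.2). At unbounded width, the inverse margin takes the place of the width, up to logarithms.
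- **Depth-dependent exponents without input noise** (Theorem 3.3). At unbounded width, a network's own rounding errors force the exponent $2^D/(2^D-1)$.

## 2 RELATED WORK

**Scaling laws.** Precision laws are mostly fitted to measurements (Kumar et al., 2025; Ouyang et al., 2025), as are broken power laws (Caballero et al., 2023). The closest work is Anonymous (2027). We take from it the two regimes, the capacity variable, the uniformly spaced neuron and the margin condition. Its single-neuron bound is compatible with our results, since its stochastic hypothesis need not hold inside a network.

**ANN-to-SNN conversion.** Rueckauer et al. (2017) express conversion error through residual membrane potentials. Bu et al. (2022) and Hao et al. (2023) isolate unevenness and propose ways to reduce it. Yan et al. (2026) prove that delaying a neuron cannot worsen its own count but can worsen network accuracy. Multi-level neurons are used by Huang et al. (2024) and Xing et al. (2025).

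**Bounds on error propagation.** Moser & Lunglmayr (2023) propagate errors in the supremum norm of running sums. Oh & Lee (2026) prove tracking bounds under a row-sum condition on the weights. In our model, arguments of this kind lose $\sqrt n$ in amplitude per layer and give $O(n^{D-1}L^{-2})$. This is the first of our $D$ segments. To our knowledge, its sharpness and the other segments are new.

**Tools.** The upper bound uses dyadic chaining in the style of Kolmogorov and Rademacher–Menshov. Hadamard rotations are used in quantization to remove outliers (Ashkboos et al., 2024), and our lower bound uses them to create outliers. Möbius inversion of sawtooth series goes back to Davenport (1937).

## 3 TWO REGIMES AT THE NETWORK LEVEL

### 3.1 CONVERSION ERROR AND CAPACITY

Fix an integer $q\ge1$. Let $[y]=\lfloor qy+\frac12\rfloor/q$, and let $\operatorname{clip}$ be the projection onto $[0,1]$. A neuron with input current $I(t)$ starts at $v(0)=0$ and evolves by

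$$s(t)=\operatorname{clip}\,[v(t-1)+I(t)],\qquad v(t)=v(t-1)+I(t)-s(t). \tag{1}$$

For $q=1$ this is the integrate-and-fire neuron with subtractive reset and half-threshold initialization. General $q$ gives a generalized integrate-and-fire neuron. For $q=2m$ it is, after an affine change of units, the multi-threshold neuron of Anonymous (2027) with nearest-level rounding. The average of $T$ outputs takes $qT+1$ values, and we call $L=qT$ the capacity.

The analog network has $D$ layers of width $n$. The first preactivation $z^1\in\mathbb R^n$ is given, and

$$a^\ell=\operatorname{clip}z^\ell,\qquad z^{\ell+1}=W^{\ell+1}a^\ell+b^{\ell+1},\qquad \|W^{\ell+1}\|_2\le1.$$

Biases are arbitrary. The network has *margin* $\varepsilon$ if every $z_i^\ell$ lies in $[\varepsilon,1-\varepsilon]$.

The first spiking layer receives $I^1(t)=z^1+\xi(t)$. The input is *admissible* if

$$\Big|\sum_{u=1}^{t}\xi_i(u)\Big|\le\frac1{2q}\quad\text{for all }i,t,$$

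and *constant* if $\xi=0$. With $\|x\|_n^2=\frac1n\sum_i x_i^2$, the conversion error of a decoded output $\hat a^D$ is

$$E=\|\hat a^D-a^D\|_n^2 .$$

Throughout, $c,C>0$ depend only on $D$, the symbol $\asymp$ hides such constants, and $\Lambda=\log_2(2T)$.

### 3.2 ACCUMULATE-THEN-FIRE: ONE EXPONENT

Under ATF, each layer rounds its mean input to the nearest multiple of $1/L$ and clips it. The input jitter and each rounding contribute at most $1/(2L)$ in norm. Hence, at every width,

$$E_{\rm ATF}\le\frac{(D+1)^2}{4L^2}. \tag{2}$$

Conversely, take zero weights and constant input, with last-layer preactivations $z\in[\frac14,\frac34]$ such that $Lz\in\mathbb Z+\frac12$. In either regime this gives

$$E=\frac1{4L^2}. \tag{3}$$

The worst-case ATF law thus has $\alpha=2$ and $\beta=0$.

### 3.3 ONLINE CHARGE-AND-FIRE: ONE EXPONENT PER LAYER

Under OCF, $I^{\ell+1}(t)=W^{\ell+1}s^\ell(t)+b^{\ell+1}$ and $\hat a^D=\frac1T\sum_{t\le T}s^D(t)$. Put

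$$\alpha_k=\frac{2^k}{2^k-1},\qquad \Phi(M)=\min_{1\le k\le D}M^{(D-k)/(2^k-1)}L^{-\alpha_k},\qquad \Phi(\infty)=L^{-\alpha_D}.$$

**Theorem 3.1 (Width law).** *Let $\mathcal E_n$ be the supremum of the OCF error over networks of depth $D$ and width $n$ and over admissible inputs. For all $n,q,T\ge1$,*

$$c\min\Big\{\Phi(n),\frac1{q^2T}\Big\}\le\mathcal E_n\le C\min\Big\{\Phi(n),\frac{\Lambda^{2D}}{q^2T}\Big\}.$$

*In particular, $\mathcal E_n\asymp\Phi(n)$ whenever $T\ge q^{2^D-2}$, and hence for every $T$ when $q=1$.*

The last sentence follows because $T\ge q^{2^D-2}$ is equivalent to $L^{-\alpha_D}\le1/(q^2T)$.

**Theorem 3.2 (Margin law).** *For $0<\varepsilon\le\frac14$, let $\mathcal E^\varepsilon$ be the supremum of the OCF error over depth-$D$ networks of any width with margin $\varepsilon$, and over admissible inputs. Then*

$$c\min\Big\{\Phi(1/\varepsilon),\frac1{q^2T}\Big\}\le\mathcal E^\varepsilon\le C\min\Big\{\Phi(\Lambda/\varepsilon),\frac{\Lambda^{2D}}{q^2T}\Big\}.$$

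**Theorem 3.3 (Constant inputs).** *For all $D,q,T$, some sufficiently wide depth-$D$ network with constant input has OCF error at least*

$$c\,\Lambda^{-4}\min\Big\{L^{-\alpha_D},\frac1{q^2T}\Big\}.$$

*If $q\ge2$, the lower bound of Theorem 3.2, multiplied by $\Lambda^{-4}$, also holds for constant inputs.*

Appendix A proves the upper bounds, and Appendices B and C prove the lower bounds.

**Remark 3.4 (Origin of the exponents).** The following heuristic guides both proofs. Take $q=1$, and suppose that a layer's spike-count errors have size $B$ and last $\tau$ steps. The next layer can collect $K$ consecutive error patterns, producing size $\sqrt KB$ and duration $K\tau$. It needs $K\le n$ neurons to hold them. It also needs $\sqrt KB\le\tau$, because a neuron fires at most once per step. When the second constraint is tight, the ratio $\tau/B$ is squared at each layer. This produces the powers of two.

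**Remark 3.5 (Width and margin together).** Imposing both restrictions can remove unevenness entirely. Suppose the margin is $\varepsilon$ and $q\ge D\sqrt n/\varepsilon$. In the notation of Appendix A.1, induction gives $\|X^\ell(t)\|_2\le\ell\sqrt n/(2q)$. Every step of $X_i^\ell$ then has size at most $\varepsilon$, so $F=X$, and OCF has the same output as ATF.

## 4 READING THE LAW

### 4.1 NETWORK SCALE

Each segment of $\Phi(n)$ has the form $n^\beta L^{-\alpha}$, and segments $k$ and $k+1$ meet at $L=n^{D-k+1-2^{-k}}$.

Table 1: The worst-case OCF law for $D=4$ and $q=1$.

| Capacity | Error, up to constants |
|---|---|
| $L\le n^{15/8}$ | $L^{-16/15}$ |
| $n^{15/8}\le L\le n^{11/4}$ | $n^{1/7}L^{-8/7}$ |
| $n^{11/4}\le L\le n^{7/2}$ | $n^{2/3}L^{-4/3}$ |
| $L\ge n^{7/2}$ | $n^{3}L^{-2}$ |

For $D\ge2$, the quantizer's exponent returns in $\Phi(n)$ only at $L=n^{D-1/2}$. As $T\to\infty$, the worst-case online error remains larger than the ATF error by a factor of order $n^{D-1}$.

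### 4.2 TIME STEPS, THRESHOLDS AND MARGIN

At unbounded width and $T\le q^{2^D-2}$, the worst-case error is $q^{-2}T^{-1}$ up to logarithms. Thresholds then have twice the exponent of time steps, so configurations of equal capacity can have polynomially different errors. For larger $T$, the order of the error depends on $L$ alone, with exponent $\alpha_D$.

A fixed margin restores the exponent 2 uniformly in width: Theorem 3.2 gives $E\le C(\Lambda/\varepsilon)^{D-1}L^{-2}$. The factor $\varepsilon^{-(D-1)}$ is necessary for large $T$. This is a network-level form of conditional scaling, with no stochastic assumption.

## 5 CONCLUSION

Worst-case scaling exponents of online conversion depend on depth, and on where the capacity lies relative to the width or the inverse margin. Under ATF the exponent is always 2.

Our results concern mean-squared activation error in feed-forward networks. The constants deteriorate quickly with depth, and the extremal networks depend on $q$ and $T$. We do not claim that trained language models attain these bounds. The sharp finite-width law for constant inputs remains open, as does the sharp law under simultaneous width and margin restrictions.

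## A UPPER BOUNDS

### A.1 A neuron is a rounded rate limiter

For a neuron with analog preactivation $z$ and activation $a=\operatorname{clip}z$, define the running deviations

$$X(t)=\sum_{u=1}^t(I(u)-z),\qquad U(t)=\sum_{u=1}^t(s(u)-a).$$

Both are zero for $t\le0$. All times are integers. In a network,

$$X^{\ell+1}=W^{\ell+1}U^\ell,\qquad E=\|U^D(T)\|_n^2/T^2 .$$

Let $\tilde X(t)=X(t)+(z-a)\max(t,0)$. Define the *fluid response* $F$ by $F(t)=0$ for $t\le0$ and

$$F(t)=\operatorname{median}\{F(t-1)-a,\ \tilde X(t),\ F(t-1)+1-a\}. \tag{4}$$

This recursion also holds for $t\le0$. We call $F(t)-F(t-1)$ the *step* at $t$.

**Lemma A.1.** *For $t\ge0$, $U(t)=[at+F(t)]-at$. In particular, $|U-F|\le1/(2q)$.*

*Proof.* Let $S(t)=\sum_{u=1}^ts(u)$. Since $v(t-1)+I(t)=zt+X(t)-S(t-1)$ and $qS(t-1)\in\mathbb Z$, equation (1) gives

$$S(t)=\operatorname{median}\{S(t-1),\ [zt+X(t)],\ S(t-1)+1\}.$$

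The sequence $at+F(t)$ obeys the same recursion without rounding. Rounding is monotone and commutes with adding 1, so induction proves the claim. ∎

Three properties follow from (4).

- **(P1)** Steps lie in $[-a,1-a]$. A step below $1-a$ forces $\tilde X(t)\le F(t)$, and a step above $-a$ forces $\tilde X(t)\ge F(t)$.
- **(P2)** The map $X\mapsto F$ is monotone, is nonexpansive in the supremum norm, and sends 0 to 0.
- **(P3)** The recursion is invariant under $(z,X,F)\mapsto(1-z,-X,-F)$.

### A.2 A large response needs a long stimulus

Fix a time $t$. Let $\operatorname{osc}_h$ denote the maximum minus the minimum over $[t-h,t]$, and let $\operatorname{av}_h$ denote the average over $(t-h,t]$.

**Lemma A.2.** *Suppose $\Delta=\operatorname{osc}_\tau F>0$ and $\operatorname{osc}_{2\tau}F\le\frac74\Delta$. Then there are sets $S_-,S_+\subset(t-2\tau,t]$, each of size at least $\Delta/4$, such that $X(u_+)-X(u_-)\ge\Delta/2$ for all $u_\pm\in S_\pm$.*

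*Proof.* Let $t_-$ and $t_+$ minimize and maximize $F$ on $[t-\tau,t]$. Put $y=F(t_-)+\Delta/4$ and

$$S_-=\{u\in(t_--\tau,t_-]:\tilde X(u)\le y\}.$$

Suppose first that $F>y$ somewhere in $[t_--\tau,t_-]$. After the last such time, $F$ falls by more than $\Delta/4$, which takes more than $\Delta/4$ negative steps. By (P1), each of these occurs at a time in $S_-$.

Otherwise $F\le y$ on that whole interval. Then $t_+>t_-$, so $(1-a)\tau\ge\Delta$. By (P1), every step in $(t_--\tau,t_-]\setminus S_-$ equals $1-a$. Therefore

$$\tfrac74\Delta\ge F(t_+)-F(t_--\tau)\ge\Delta+(1-a)\tau-|S_-|\ge2\Delta-|S_-|.$$

In both cases $|S_-|\ge\Delta/4$. By (P3), there is likewise a set $S_+\subset(t_+-\tau,t_+]$ of size at least $\Delta/4$ on which $\tilde X\ge F(t_+)-\Delta/4$. This proves the lemma for $z\in[0,1]$, where $X=\tilde X$.

If $z<0$, then $F$ is nondecreasing, and we take $t_-=t-\tau$ and $t_+=t$. Now $S_-$ precedes $S_+$ and $X-\tilde X$ is nondecreasing, so the gap for $X$ is at least the gap for $\tilde X$. The case $z>1$ follows from (P3). ∎

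For any splitting $X=X^{\rm c}+X^{\rm f}$ into a coarse and a fine part, define

$$\Theta=\sum_{r\ge0}\left(\tfrac47\right)^r\operatorname{osc}_{2^{r+1}\tau}X^{\rm c},\qquad Y=\sum_{r\ge0}2^{-r}\operatorname{av}_{2^{r+1}\tau}\big((X^{\rm f})^2\big),$$

$$Z=\max_{t'\in\{t-\tau,\,t\}}\ \max_{1\le h\le\tau}\ \frac1h\sum_{t'-h<u\le t'}X^{\rm f}(u)^2 .$$

**Lemma A.3.** *Every neuron satisfies*

$$\operatorname{osc}_\tau F\le C\max\{\Theta,(\tau Y)^{1/3}\}. \tag{5}$$

*If $z\in[\varepsilon,1-\varepsilon]$, then also*

$$|F(t)-F(t-\tau)|\le C\Theta+C\sqrt{(Y+Z)/\varepsilon}. \tag{6}$$

*Proof.* We may assume $\operatorname{osc}_\tau F>0$. Let $r\ge0$ be least with $\operatorname{osc}_{2^{r+1}\tau}F\le\frac74\operatorname{osc}_{2^r\tau}F$. It exists because $F$ vanishes at negative times. With $\Delta=\operatorname{osc}_{2^r\tau}F$, we have $\operatorname{osc}_\tau F\le(4/7)^r\Delta$.

Apply Lemma A.2 at scale $2^r\tau$. Either $\operatorname{osc}_{2^{r+1}\tau}X^{\rm c}\ge\Delta/4$, or the values of $X^{\rm f}$ on the two sets are separated by $\Delta/4$. In the second case, $|X^{\rm f}|\ge\Delta/8$ throughout one of the sets, so

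$$\Delta^3\le256\cdot2^{r+1}\tau\operatorname{av}_{2^{r+1}\tau}\big((X^{\rm f})^2\big).$$

Since $2(4/7)^3<\frac12$, this proves (5).

For (6), let $O=\operatorname{osc}_{2\tau}F$. Applying (5) at scale $2\tau$ shows that $O\le C\Theta$ or $O^3\le C\tau Y$. If $O>\varepsilon\tau/2$, the second alternative gives $O^2\le CY/\varepsilon$, and we are done.

Suppose instead that $O\le\varepsilon\tau/2$. Let $t'\in\{t-\tau,t\}$, let $y=\max_{[t-2\tau,t]}X^{\rm c}$, and suppose $0<\lambda<F(t')-y$. Choose the largest $h\le\tau$ such that $F>y+\lambda$ on $(t'-h,t']$. Then

$$F(t')-F(t'-h)\ge-\varepsilon h/2,$$

by maximality if $h<\tau$, and by the bound on $O$ if $h=\tau$. Since $a\ge\varepsilon$, at least $\varepsilon h/2$ steps in this interval exceed $-a$. At each of them, (P1) gives $X^{\rm f}>\lambda$. Thus $Z\ge\varepsilon\lambda^2/2$, and so $F(t')\le y+\sqrt{2Z/\varepsilon}$.

By (P3), also $F(t')\ge\min_{[t-2\tau,t]}X^{\rm c}-\sqrt{2Z/\varepsilon}$. Subtracting the bounds at the two values of $t'$ proves (6). ∎

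### A.3 A recursion across layers

Define the modulus of continuity

$$\omega_\ell(\tau)=\max\{\|U^\ell(t)-U^\ell(u)\|_n:\ u\le t\le T,\ t-u\le\tau\}.$$

It is constant for $\tau\ge T$. Because $\|W^{\ell+1}\|_2\le1$, it also bounds the increments of $X^{\ell+1}$.

**Lemma A.4.** *Let $M=n$, or let $M=\Lambda/\varepsilon$ if the network has margin $\varepsilon$. For every $\tau\ge1$ and $\sigma\in\{1,2,4,\dots\}$,*

$$\omega_{\ell+1}(\tau)\le\frac1q+C\sum_{h\in\{\sigma,2\sigma,4\sigma,\dots\}}\sqrt{\frac\tau h}\,\omega_\ell(h)+C\min\Big\{\big(\tau\omega_\ell(\sigma)^2\big)^{1/3},\ \sqrt M\,\omega_\ell(\sigma)\Big\}. \tag{7}$$

*The last term may be omitted when $\sigma=1$.*

*Proof.* The right side is increasing in $\tau$, so it suffices to bound one increment with integer lag $\tau\le T$ ending at $t\le T$. By Lemma A.1, replacing $U^{\ell+1}$ with $F^{\ell+1}$ costs at most $1/q$.

For $X=X^{\ell+1}$ and $u\le t$, set $X^{\rm c}(u)=X(t-\sigma\lfloor(t-u)/\sigma\rfloor)$. Then $\|X^{\rm f}(u)\|_n\le\omega_\ell(\sigma)$, and $X^{\rm f}=0$ if $\sigma=1$.

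*Coarse part.* Let $w\le H$ be a nonnegative multiple of $\sigma$. Binary expansion writes $X(t-w)-X(t)$ as a sum with at most one increment of each dyadic length $h\in[\sigma,H]$. That increment is taken over one of at most $H/h$ intervals $[t-(j+1)h,t-jh]$. The coordinatewise maximum of the absolute increments over these intervals has norm at most $\sqrt{H/h}\,\omega_\ell(h)$. Hence

$$\|\operatorname{osc}_HX^{\rm c}\|_n\le2\sum_h\sqrt{H/h}\,\omega_\ell(h).$$

Since $\frac47\sqrt2<1$, the norm $\|\Theta\|_n$ is bounded by the second term of (7).

*Fine part.* The mean of $Y$ over neurons is at most $2\omega_\ell(\sigma)^2$. Thus (5) and Jensen's inequality give the cube-root bound.

Next, every coordinate of $X^{\rm f}$ has absolute value at most $\sqrt n\,\omega_\ell(\sigma)$. Using (5) with the trivial splitting $X=X+0$ therefore adds at most $C\sqrt n\,\omega_\ell(\sigma)$ to $\Theta$ and makes $Y=0$. This gives the bound with $M=n$.

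Finally, $Z$ is at most twice the sum of $O(\Lambda)$ averages over fixed intervals of dyadic length. Its mean over neurons is therefore at most $C\Lambda\omega_\ell(\sigma)^2$, and (6) gives the bound with $M=\Lambda/\varepsilon$. ∎

### A.4 Solving the recursion

Let $\theta_k=(2^{k-1}-1)/(2^k-1)$. Then $\theta_1=0$, $\theta_{k+1}=1/(3-2\theta_k)$ and $\theta_k<\frac12$. We claim that, for $1\le k\le\ell\le D$,

$$q\,\omega_\ell(\tau)\le C\,M^{(\ell-k)(1/2-\theta_k)}(q\tau)^{\theta_k}. \tag{8}$$

Admissibility, (P2) and Lemma A.1 give $\omega_1\le2/q$. This is the case $k=\ell=1$.

**Increasing $k=\ell$.** Write $\theta=\theta_k$ and $y=(q\tau)^{\theta_{k+1}}$. Take the least dyadic $\sigma\ge1$ with $q\sigma\ge y$. Since $\theta<\frac12$, the sum in (7) is dominated by a geometric series. After multiplication by $q$, it is at most

$$C(q\tau)^{1/2}y^{\theta-1/2}=Cy.$$

If $\sigma>1$, then $q\sigma<2y$, and $q$ times the cube-root term is at most $C(q\tau y^{2\theta})^{1/3}=Cy$. This proves (8) for the pair $(k+1,k+1)$.

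**Increasing $\ell$ at fixed $k$.** Write the inductive bound as $\omega_\ell(h)\le Ah^\theta$, with $A\ge1/q$. Take the least dyadic $\sigma\ge1$ with $\sigma\ge\tau/M$. The sum in (7) is at most $CAM^{1/2-\theta}\tau^\theta$. If $\sigma>1$, the same bound holds for $\sqrt M\,\omega_\ell(\sigma)$. This completes the proof of (8).

We have $2-2\theta_k=\alpha_k$ and $1-2\theta_k=1/(2^k-1)$. Hence (8) gives

$$E\le\omega_D(T)^2/T^2\le C\,\Phi(M).$$

Alternatively, take $\sigma=1$ at every layer. Induction gives $q\,\omega_\ell(\tau)\le C\Lambda^{\ell-1}\sqrt{\min(\tau,T)}$, so $E\le C\Lambda^{2D}/(q^2T)$. This proves the upper bounds in Theorems 3.1 and 3.2. ∎

## B LOWER BOUNDS

Biases are free, so we may prescribe each preactivation independently of the weights. Unused neurons get zero weights and $z=\frac12$.

### B.1 Networks that play error patterns

A depth-$\ell$ network is an *$(N,\tau,B,\rho,\eta)$-player* if there are a matrix $P$ with $N$ rows and a waveform $g:\mathbb Z\to[0,1]$ with the following properties.

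1. $\|P\|_2\le1$, the waveform is supported on $\{1,\dots,\tau\}$, and $\sum_tg(t)\ge2\rho\tau$.
2. For every delay $d\ge0$ and every finite sequence of *symbols* $w_0,w_1,\ldots\in\{\pm1\}^N\cup\{0\}$, some admissible input gives

$$\Big\|PU^\ell(t)-B\sum_kg(t-d-k\tau)w_k\Big\|_\infty\le\eta B\quad\text{for all }t.$$

We call the coordinates of $PU^\ell$ *channels*.

**The first layer.** Let $\tau\ge2$, and let $g$ be the indicator of $\{1,\dots,\tau-1\}$. Take $N$ pairs of neurons with $z=\frac12$. Give the two members of the pairs the input deviations $X$ and $-X$, where

$$X(t)=\frac1{2q}\sum_kg(t-d-k\tau)w_k. \tag{9}$$

All steps have size at most $\frac12$, so the fluid responses equal the inputs. Moreover, $[y+\frac1{2q}]-[y-\frac1{2q}]=1/q$ for every $y$. Taking half the difference within each pair therefore returns $X$ exactly. This is an $(N,\tau,\frac1{2q},\frac14,0)$-player.

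**Merging.** If $G$ divides $N$, we may play equal entries on groups of $G$ channels and read each group's sum divided by $\sqrt G$. This replaces $(N,B)$ by $(N/G,\sqrt GB)$. It adds no layer and preserves $NB^2$.

### B.2 Adding a layer

**Lemma B.1.** *Take an $(N,\tau,B,\rho,\eta)$-player with $B\ge1/(2q)$. Let $R$ and $K$ be powers of two with $K\mid N$ and $K\ge\max(2R^2,2/\rho)$. Suppose $A:=\sqrt{K/2}\,B\le\tau$. Then one more layer, of $2N$ neurons with preactivation $z=A/(K\tau)$, yields an*

$$(N/R,\ 2K\tau,\ A,\ \rho^2/64,\ \eta+5/R)\text{-player}.$$

*Proof.* **Focusing.** Index the channels by $(r,i)$, with $0\le r<K$ and $1\le i\le N/K$. Let $H$ be the symmetric $K\times K$ Sylvester–Hadamard matrix, with columns $h_r$. Set

$$X=(2K)^{-1/2}(H\otimes I)PU^\ell,$$

and feed $X$ and $-X$ to $N$ pairs of new neurons. The resulting weight matrix has norm at most 1.

Since $Hh_r=Ke_r$, the symbol $h_r\otimes y$ produces the pulse $Ag\cdot(e_r\otimes y)$. It reaches only the pairs in group $r$. The error in each coordinate of $X$ is at most $\eta A$.

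**One pulse.** Let $F^\pm$ be the fluid responses to $\pm Ag$, and put $f=(F^+-F^-)/(2A)$. By (P2), $0\le F^+\le A$ and $-A\le F^-\le0$, so $0\le f\le1$.

After time $\tau$, the response $F^+$ falls at rate $z$ until it reaches zero, which happens by time $(K+1)\tau$. The response $F^-$ is at least $-z\tau$ and recovers at rate $1-z\ge z$, so it vanishes from time $2\tau$ on. Thus $f$ is nonincreasing from time $2\tau$ on and vanishes from time $(K+1)\tau$ on.

We have $g\ge\rho$ at no fewer than $\rho\tau$ times. At each such time, either $F^+\ge\rho A$ or its step is $1-z$. Every step is at least $-z$, so

$$F^+(\tau)\ge\min(\rho A,\rho\tau)-z\tau=\rho A-A/K\ge\rho A/2 .$$

Summing over the linear decay that follows gives

$$\sum_tf(t)\ge\frac1{2A}\cdot\frac{(\rho A/2)^2}{2z}=\frac{\rho^2K\tau}{16}. \tag{10}$$

**Aligning the groups.** Different groups respond at different times, so we average staggered copies. Put $p=K\tau/R\ge\tau$ and

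$$g'(t)=\frac1R\sum_{j=0}^{R-1}f(t-jp).$$

For $0\le u<p$, the intervals $[t-u-jp,\,t-jp]$ are disjoint. At most three of them meet $[0,2\tau]$. By monotonicity, the absolute increments of $f$ over the others sum to at most 1. Hence

$$|g'(t-u)-g'(t)|\le4/R. \tag{11}$$

**Playing a symbol.** Index $w'\in\{\pm1\}^{N/R}$ by $(r_0,i)$, with $0\le r_0<K/R$. To play $w'$, let the old network play

$$h_r\otimes w'\big(r\bmod(K/R),\,\cdot\,\big),\qquad r=0,\dots,K-1, \tag{12}$$

followed by $K$ zero symbols. To play zero, use $2K$ zero symbols. For error-free inputs, every fluid response returns to zero by the end of this period of length $2K\tau$, so different periods do not interact.

Let $P'$ take half the difference within each pair and then average the $R$ channels $(r,i)$ with $r\equiv r_0\pmod{K/R}$. Then $\|P'\|_2\le1$. With time measured from the start of the period, the ideal fluid readout is $A\,w'(r_0,i)\,g'(t-r_0\tau)$.

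Removing the shift $r_0\tau$ costs at most $4A/R$, by (11). The input error costs at most $\eta A$, by (P2). Rounding costs at most $1/(2q)\le A/R$. Finally, (10) gives $\sum_tg'(t)\ge2(\rho^2/64)(2K\tau)$. ∎

### B.3 Choosing the scales

The case $D=1$ follows from (3), so assume $D\ge2$. Put $\rho_1=\frac14$ and $\rho_{j+1}=\rho_j^2/64$. Fix a power of two $R\ge5D/\rho_D$, and let $K_0=2R^2$. These constants depend only on $D$.

Choose the initial channel count $N_1$ and a cap $M_0$ as follows.

- **Width law.** Let $N_1$ be the largest power of two at most $n/2$, and let $M_0=N_1/R^D$.
- **Margin law.** Let $M_0$ be the largest power of two at most $1/(2\varepsilon)$. Let $N_1\ge R^DL^{2D}$ be a power of two, and let $n=2N_1$.

If $n$, respectively $1/\varepsilon$, is bounded by a constant, then the $k=1$ term of $\Phi$ shows that (3) suffices. We may therefore assume $M_0\ge K_0$.

For a power of two $K\ge K_0$, put

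$$K_j=\min(K^{2^{j-1}},M_0),\qquad \Pi=\prod_{j=1}^{D-1}K_j,\qquad \tau_1=\max\big(2,\lceil\sqrt K/q\rceil\big).$$

Choose the largest such $K$ with $2^{D-1}\Pi\tau_1\le T$. If none exists, then $T\le C$, and (3) already gives $c/(q^2T)$. Otherwise, doubling $K$ multiplies $\Pi\tau_1$ by a bounded factor, so maximality gives

$$\Pi\tau_1\ge cT. \tag{13}$$

**Building the network.** Start with the first-layer player with parameters $N_1$ and $\tau_1$. Apply Lemma B.1 with $K_1,\dots,K_{D-1}$, and write $A_j$ for the amplitude in the $j$-th application.

The condition $A_1\le\tau_1$ holds by the choice of $\tau_1$. It propagates because $K_{j+1}\le K_j^2$:

$$\sqrt{K_{j+1}/2}\,A_j\le K_j\tau_j\le\tau_{j+1}.$$

For the width law, every channel count is a power of two that is at least $M_0$, so the divisibility condition holds.

For the margin law, merge before each application, using a power of two $G_j$ that places $A_j$ in $(\tau_j/2,\tau_j]$. The new preactivation then lies in $[1/(2K_j),1/K_j]\subset[\varepsilon,1-\varepsilon]$. We have $G_j\le L^2$ and $K_j\le L$, so the choice of $N_1$ leaves enough channels.

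**The final error.** Each application multiplies $NB^2$ by $K_j/(2R)$. The final player therefore has

$$N_DB_D^2\ge cN_1\Pi/q^2,\qquad \eta\le\rho_D,\qquad \tau_D=2^{D-1}\Pi\tau_1\le T.$$

Play one nonzero symbol, with a delay $d$ uniform on $\{T-\tau_D,\dots,T-1\}$. The mean of $g(T-d)$ is at least $2\rho_D$. By Jensen's inequality, each channel at time $T$ has mean square at least $\rho_D^2B_D^2$. Since $N_1\ge n/4$,

$$\mathbb E_d\,E\ge\frac{\rho_D^2N_DB_D^2}{nT^2}\ge\frac{c\,\Pi}{L^2}. \tag{14}$$

Some delay attains this bound.

If $\tau_1=2$, then (13) and (14) give $E\ge c/(q^2T)$.

If $\tau_1>2$, then $q\tau_1\le2\sqrt K$. For some $k\in\{1,\dots,D\}$ we have $\Pi=K^{2^{k-1}-1}M_0^{D-k}$. Thus (13) gives $K^{(2^k-1)/2}\ge cL/M_0^{D-k}$. Substituting in (14),

$$E\ge c\,M_0^{(D-k)/(2^k-1)}L^{-\alpha_k}\ge c\,\Phi(M_0).$$

Since $M_0\asymp n$ or $M_0\asymp1/\varepsilon$, the lower bounds in Theorems 3.1 and 3.2 follow. ∎

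## C CONSTANT INPUTS

We replace the jitter (9) by linear combinations of ordinary rounding errors. Sequences are now regarded as vectors in $\mathbb R^T$.

### C.1 Rounding errors supply the pulses

**Lemma C.1.** *Let $1\le h\le T$. There is a distribution of $z\in[0,1]$, supported in $[\frac14,\frac34]$ if $q\ge2$, such that $U(t)=[zt]-zt$ satisfies*

$$\mathbb E\langle x,U\rangle^2\ge\frac{c}{\Lambda^4q^2h}\sum_{u=1}^T\Big(\sum_{t=u}^{u+h-1}x_t\Big)^2$$

*for every $x\in\mathbb R^T$, extended by zero.*

*Proof.* Let $\psi(y)=\lfloor y+\frac12\rfloor-y$, so that $U(t)=\psi(qzt)/q$. In $L^2$,

$$\psi(y)=\sum_{k\ge1}\beta_k\sin(2\pi ky),\qquad \beta_k=\frac{(-1)^k}{\pi k}.$$

The Dirichlet series of $\beta$ is $-\pi^{-1}(1-2^{-s})\zeta(s+1)$. Its Dirichlet inverse $\gamma$ therefore has series

$$-\pi\sum_{i\ge0}2^{-is}\sum_{j\ge1}\mu(j)j^{-1-s},$$

where $\mu$ is the Möbius function. It follows that $\Gamma:=\sum_{k\le2T}|\gamma_k|\le C\Lambda^2$.

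Put $f(y)=\sum_tx_t\psi(ty)$ and $\tilde f(y)=\sum_{k\le2T}\gamma_kf(ky)$. The sine coefficients of $f$ are the Dirichlet convolution $x*\beta$. Hence those of $\tilde f$ equal $x_t$ for all $t\le2T$.

Let $Q(y)=\sum_{r=0}^{h-1}e^{-2\pi iry}$. For $1\le u\le T$, the $u$-th Fourier coefficient of $\tilde fQ$ is $\frac1{2i}\sum_{t=u}^{u+h-1}x_t$. The inequalities of Bessel and Cauchy–Schwarz give

$$\frac1h\sum_{u=1}^T\Big(\sum_{t=u}^{u+h-1}x_t\Big)^2\le4\int_0^1\tilde f(y)^2\,\frac{|Q(y)|^2}h\,dy\le4\Gamma^2\,\mathbb Ef(ky)^2 .$$

Here $y$ has probability density $|Q|^2/h$, and $k\le2T$ is independent of $y$ with probabilities $|\gamma_k|/\Gamma$. Choose $z$ in the stated range with $qz\equiv ky\pmod1$. Then $\langle x,U\rangle=f(ky)/q$, which proves the lemma. ∎

### C.2 Proof of Theorem 3.3

Use the margin construction of Appendix B.3. For the first assertion of the theorem, take $M_0=\infty$. The construction is unchanged, and its final estimate uses $k=D$. The cases settled by (3) already have constant inputs.

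**Making the symbols orthogonal.** In each application of Lemma B.1, we may relabel the $N/R$ output channels by a cyclic shift. Choose these shifts independently and uniformly. We claim that, at every layer, symbols played in distinct time slots have expected inner product zero.

The top layer plays only one symbol, so the claim holds there. Going down, symbols of the form (12) with different $r$ are orthogonal. For equal $r$, their inner product is $K$ times the inner product of two upper symbols restricted to a set of channels. Averaging over this layer's shift turns it into a multiple of their full inner product. The upper symbols depend only on shifts at higher layers, so the expectation is zero. Merging only repeats coordinates, and the claim follows.

Now place side by side one copy of the network for each choice of the shifts and of the delay in (14). Let $V_1,\dots,V_{N_*}\in\mathbb R^T$ be all their first-layer channels (9). The delay is uniform modulo $\tau_1$, because $\tau_1$ divides $\tau_D$. With $h=\tau_1-1$, orthogonality gives

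$$\frac1{N_*}\sum_i\langle x,V_i\rangle^2\le\frac1{4q^2h}\sum_{u=1}^T\Big(\sum_{t=u}^{u+h-1}x_t\Big)^2\quad\text{for all }x\in\mathbb R^T. \tag{15}$$

**Replacing the first layer.** Sample $n$ constant-input neurons from Lemma C.1. Their error vectors lie almost surely in the range of $\mathbb E\,UU^\top$. By the law of large numbers, for large $n$ there is a sample whose empirical second-moment matrix dominates $\frac12\mathbb E\,UU^\top$. Let $\mathbf U$ be the $n\times T$ matrix of these error vectors.

Take $\lfloor c_0\Lambda^{-4}n/N_*\rfloor$ replicas of the side-by-side network, and let $\mathbf V$ be the matrix of all their first-layer channels. For a small enough constant $c_0\le\frac12$, Lemma C.1 and (15) give

$$\|\mathbf Vx\|_2\le\|\mathbf Ux\|_2\quad\text{for all }x\in\mathbb R^T.$$

The map $\mathbf Ux\mapsto\mathbf Vx$ is therefore a well-defined contraction on the range of $\mathbf U$. Extending it by zero on the orthogonal complement gives a matrix $P$ with $\|P\|_2\le1$ and $P\mathbf U=\mathbf V$.

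Use the sampled neurons as the first layer and $P$ as their readout, and adjust the second-layer biases to retain the prescribed preactivations. Up to time $T$, every later layer receives exactly the same currents as before. All weight matrices have norm at most 1, and every layer fits in width $n$. If $q\ge2$, the new first layer has margin $\frac14$.

For large $n$, the combined width of the replicas is at least $c\Lambda^{-4}n$. By (14), the resulting error is at least $c\Lambda^{-4}\Pi/L^2$. The estimates of $\Pi$ in Appendix B.3 give both assertions. ∎
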